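# A SHORT PROOF OF ZASLAVSKI'S GENERICITY THEOREM FOR MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $f,g\in C^k(R^n)$, $k\geqslant 1$, where $f$ is convex and $\max\{f,g\}$ majorizes a fixed coercive function. Zaslavski proved that for a typical such pair no minimizer $z$ of $\max\{f,g\}$ satisfies both $f(z)=g(z)$ and $\nabla f(z)=\nabla g(z)$. We give a short proof based on an explicit one-parameter perturbation. For pairs in which $g$ is also convex, we improve his density result from the weak topology to the strong one.

*Mathematics subject classification:* 49J35, 54E52.
*Key words and phrases:* Convex function, generic property, minimax problem.

## 1. Introduction

Minimizing the maximum of smooth functions is a basic problem of nonsmooth optimization [1]. For the problem

$$\max\{f(x),g(x)\}\to\min,\quad x\in R^n,$$

with $f$ convex and a coercive cost, Zaslavski [4] showed that the cost typically fails to be differentiable at any solution where $f$ and $g$ agree. His result partially answers a question of Rubinov. The purpose of this note is to simplify its proof; we know of no proof other than the original one. For related results on almost all members of finite-dimensional families of optimization problems, see [2, 3]. They are not used here.

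We work in the setting of [4]. Fix integers $n,k\geqslant1$. Write $|\cdot|$ and $(\cdot,\cdot)$ for the Euclidean norm and scalar product of $R^n$, and put $e_1=(1,0,\dots,0)$ and $B(m)=\{x\in R^n:|x|\leqslant m\}$. Fix a function $\phi:R^n\to R^1$ which is bounded below and satisfies

$$\phi(x)\to\infty\ \text{ as } |x|\to\infty. \tag{1.1}$$

Let $\mathscr M$ consist of the pairs $(f,g)$ of functions in $C^k(R^n)$ for which $f$ is convex and

$$\max\{f(x),g(x)\}\geqslant\phi(x),\quad x\in R^n. \tag{1.2}$$

The pairs in $\mathscr M$ with $g$ convex form the subset $\mathscr M_{co}$.

For $h\in C^k(R^n)$ and $A\subset R^n$ put

$$\|h\|_A=\sup\{|\partial^\alpha h(x)|:\ x\in A,\ |\alpha|\leqslant k\}\in[0,\infty],$$

where $\alpha$ runs over multi-indices. In the *weak topology*, a base of neighborhoods of $(f,g)\in\mathscr M$ is formed by the sets

$$\{(\tilde f,\tilde g)\in\mathscr M:\ \|\tilde f-f\|_{B(m)}\leqslant\epsilon,\ \|\tilde g-g\|_{B(m)}\leqslant\epsilon\},\quad \epsilon,m>0.$$

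The *strong topology* is obtained by replacing $\|\tilde g-g\|_{B(m)}$ with $\|\tilde g-g\|_{R^n}$. Both topologies are first countable, and the strong one is finer. Subsets of $\mathscr M$ carry the relative topologies.

A pair $(f,g)\in\mathscr M$ belongs to $\mathscr M_0$ if some $z\in R^n$ satisfies

$$f(z)=g(z)=\inf(\max\{f,g\}). \tag{1.3}$$

It belongs to $G$ if some $z$ satisfies both (1.3) and

$$\nabla f(z)=\nabla g(z). \tag{1.4}$$

We prove the following three statements.

**PROPOSITION 1.1.** *The sets $\mathscr M_0$ and $G$ are weakly closed in $\mathscr M$.*

**THEOREM 1.1.** *Let $\mathscr N$ be $\mathscr M$ or $\mathscr M_0$. Then $\mathscr N\setminus G$ is weakly open and strongly dense in $\mathscr N$.*

**THEOREM 1.2.** *Let $\mathscr N$ be $\mathscr M_{co}$ or $\mathscr M_{co}\cap\mathscr M_0$. Then $\mathscr N\setminus G$ is weakly open and strongly dense in $\mathscr N$.*

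The first two are Proposition 1.1 and Theorem 1.1 of [4]. The third strengthens Theorem 1.2 of [4], which asserts density in the weak topology only.

Several ideas below come from [4]: the compactness argument of Section 2, the statement of Lemma 3.1(ii), and the plan of adding a quadratic to one function while tilting the other. In [4] the tilt changes sign, so it has to be balanced against other terms to preserve (1.2). For Theorem 1.1 this takes a cut-off function, three constants subject to inequalities, and derivative estimates. For Theorem 1.2 it takes three more constants and a case analysis.

We tilt instead by $1+\sin s$, which is nonnegative with bounded derivatives, or by $e^s$, which is nonnegative and convex. Nothing then needs to be balanced. Each point of $G$ is the endpoint of a whole ray lying in $\mathscr M_0\setminus G$, and density follows by moving along the ray. We also dispense with the convergence of optimal values and the mean value argument used in [4]. The proofs require only calculus and the fact that a critical point of a convex function is a global minimizer.

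## 2. Proof of Proposition 1.1

Let pairs $(f_q,g_q)\in\mathscr M_0$ converge weakly to $(f,g)\in\mathscr M$. Choose points $z_q$ satisfying (1.3) for $(f_q,g_q)$, so that

$$f_q(z_q)=g_q(z_q)\leqslant\max\{f_q(y),g_q(y)\},\quad y\in R^n. \tag{2.1}$$

By (1.2) and (2.1) with $y=0$, the sequence $\phi(z_q)$ is bounded above. By (1.1) we may pass to a subsequence along which $z_q\to z$. Since $f_q\to f$ and $g_q\to g$ uniformly on balls, letting $q\to\infty$ in (2.1) gives (1.3). Hence $(f,g)\in\mathscr M_0$.

If all the pairs $(f_q,g_q)$ lie in $G$, choose $z_q$ so that also $\nabla f_q(z_q)=\nabla g_q(z_q)$. The gradients converge uniformly on balls too, so (1.4) holds in the limit and $(f,g)\in G$. $\square$

## 3. An auxiliary result

**LEMMA 3.1.** *Let $(f,g)\in\mathscr M$ and $z\in R^n$.*

*(i) If $f(z)=g(z)$ and $\nabla f(z)=0$, then (1.3) holds.*

*(ii) If (1.3) and (1.4) hold, then $\nabla f(z)=\nabla g(z)=0$.*

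*Proof.* (i) By convexity $z$ minimizes $f$, so $\max\{f,g\}\geqslant f\geqslant f(z)=g(z)$ everywhere.

(ii) Let $p$ be the common gradient. Both $f(z+y)$ and $g(z+y)$ have the form $f(z)+(p,y)+o(|y|)$ as $y\to0$, and hence so does their maximum. Thus $\max\{f,g\}$ is differentiable at its minimizer $z$ with gradient $p$, which forces $p=0$. $\square$

## 4. Proof of Theorem 1.1

Openness follows from Proposition 1.1. For density in both spaces, it suffices to show that every $(f,g)\in G$ is a strong limit of pairs in $\mathscr M_0\setminus G$. Take $z$ satisfying (1.3) and (1.4), and for $t>0$ put

$$f_t(x)=f(x)+t\,(1+|x-z|^2),\qquad g_t(x)=g(x)+t\,(1+\sin(x_1-z_1)).$$

The added terms are smooth and nonnegative and $f_t$ is strictly convex, so $(f_t,g_t)\in\mathscr M$. For each $m$ the quantity $\|f_t-f\|_{B(m)}$ is a constant multiple of $t$, and $\|g_t-g\|_{R^n}=2t$. Hence $(f_t,g_t)\to(f,g)$ strongly as $t\to0$.

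By Lemma 3.1(ii) we have $\nabla f(z)=\nabla g(z)=0$, and therefore

$$f_t(z)=g_t(z),\qquad \nabla f_t(z)=0,\qquad \nabla g_t(z)=te_1\neq0.$$

Lemma 3.1(i) gives $(f_t,g_t)\in\mathscr M_0$. The strictly convex function $f_t$ has no critical point other than $z$, so $f_t$ and $g_t$ have no common critical point. By Lemma 3.1(ii), $(f_t,g_t)\notin G$. $\square$

## 5. Proof of Theorem 1.2

Openness again follows from Proposition 1.1. It remains to show that every $(f,g)\in G\cap\mathscr M_{co}$ is a strong limit of pairs in $(\mathscr M_{co}\cap\mathscr M_0)\setminus G$. Take $z$ satisfying (1.3) and (1.4). This time we tilt $f$: for $t>0$ put

$$f_t(x)=f(x)+t\,e^{x_1-z_1},\qquad g_t(x)=g(x)+t.$$

The added terms are smooth, positive and convex, so both $(f_t,g_t)$ and $(g_t,f_t)$ belong to $\mathscr M_{co}$. For each $m$ the quantity $\|f_t-f\|_{B(m)}$ is a constant multiple of $t$, and $\|g_t-g\|_{R^n}=t$. Hence $(f_t,g_t)\to(f,g)$ strongly as $t\to0$.

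By Lemma 3.1(ii),

$$f_t(z)=g_t(z),\qquad \nabla g_t(z)=0,\qquad \nabla f_t(z)=te_1\neq0.$$

Lemma 3.1(i), applied to $(g_t,f_t)$, shows that $z$ satisfies (1.3) for the perturbed pair. Thus $(f_t,g_t)\in\mathscr M_0$.

Suppose that some point $w$ satisfies (1.3) and (1.4) for $(f_t,g_t)$. By Lemma 3.1(ii) and convexity, $w$ minimizes $f_t$. Since $f_t(z)=\inf(\max\{f_t,g_t\})=f_t(w)$, the point $z$ minimizes $f_t$ as well, contrary to $\nabla f_t(z)\neq0$. Hence $(f_t,g_t)\notin G$. $\square$
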